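# Characterizing Gaussian Densities by Local Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information estimator of Gao, Ver Steeg and Galstyan fits a Gaussian probability density to the data around each point. We ask which densities satisfy the assumption behind it, in the sense that at every point some Gaussian probability density agrees with them to second order. We prove that among smooth positive densities only Gaussians do. This follows from a sharp inequality: the mass of such a density is at most the supremum of its Laplace approximations over all expansion points. The normalization is essential, since in dimension two or more the underlying differential equation has a solution for every smooth, positively curved norm. As a consequence, the local Gaussian fit overestimates every smooth positive non-Gaussian density on an open set, at second order in the bandwidth. It also correlates independent variables at almost every point, for every bandwidth, unless both variables are Gaussian.

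## 1 Introduction

Nonparametric estimators of mutual information rest on a local model of the unknown density. Nearest-neighbor estimators (Kraskov et al., 2004) treat the density as locally constant, which works poorly under strong dependence. S. Gao, Ver Steeg and Galstyan (2015) replaced this model by a Gaussian probability density whose mean and covariance vary from point to point. The same fit defines the local Gaussian correlation of Tjøstheim and Hufthammer (2013).

It is natural to ask for which densities this model is correct. A Gaussian probability density has exactly one parameter fewer than is needed to match a value, a gradient and a Hessian. Being locally Gaussian everywhere is therefore a single second-order partial differential equation, and one might expect many solutions.

Our main contribution is to show that the only probability densities solving this equation are the Gaussians. We also show that the equation has an infinite-dimensional family of positive integrable solutions in each dimension $d\ge2$. Every non-Gaussian one has total mass strictly less than one. We then derive the consequences for the estimator, both at a fixed bandwidth and as the bandwidth tends to zero.

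Section 2 defines the problem, and Section 3 explains why existing analyses do not settle it. Section 4 describes the structure of the fit. The theorems are stated in Section 5 and proved in Section 6. Section 7 works out an example, and the last two sections discuss related work and open problems.

## 2 Formal Problem Definition

We write $\mathcal N(t;\mu,\Sigma)$ for the Gaussian density on $\mathbb R^d$. "Smooth" means $C^\infty$, and matrices carry the Frobenius norm. We use the Gaussian kernel $K_H=\mathcal N(\cdot\,;0,H)$, with $H\succ0$, and write $f_H=f*K_H$.

**Definition 1 (Local Gaussian fit).** A *fit* of a probability density $f$ at $x$ is a maximizer, over $\mu\in\mathbb R^d$ and $\Sigma\succ0$, of
$$
\mathcal L(\mu,\Sigma)=\int K_H(t-x)\big[f(t)\log\mathcal N(t;\mu,\Sigma)-\mathcal N(t;\mu,\Sigma)\big]\,dt .
$$
The associated density value is $\hat f(x)=\mathcal N(x;\mu,\Sigma)$.

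This objective is the large-sample limit, at fixed bandwidth, of the one used by S. Gao et al. (2015). Their estimator of mutual information averages $\log[\hat f(x,y)/(\hat f(x)\hat f(y))]$ over the sample.

Suppose that $f=e^{-V}$ is smooth and positive near $x$. We call $(f(x),\nabla V(x),\nabla^2V(x))$ the *jet* of $f$ at $x$. For a jet $(a,g,A)$, put
$$
\mathfrak m(a,g,A)=a\int e^{-g\cdot s-\frac12s^TAs}\,ds=
\begin{cases}a(2\pi)^{d/2}(\det A)^{-1/2}e^{\frac12g^TA^{-1}g},&A\succ0,\\ \infty,&\text{otherwise.}\end{cases}
$$
This is a continuous map into $(0,\infty]$. It is convex in $A$ and, where finite, strictly decreasing in the positive semidefinite order.

**Definition 2 (Osculating mass).** The *osculating mass* $M_f(x)$ is the value of $\mathfrak m$ at the jet of $f$ at $x$. We say that $f$ is *locally Gaussian at* $x$ if $M_f(x)=1$.

Thus $f$ is locally Gaussian at $x$ exactly when some Gaussian probability density has the same jet there. The number $M_f(x)$ is also the Laplace approximation to $\int f$, expanded at $x$ instead of at the mode. It is invariant under affine changes of variable in a density. When $\nabla^2V\succ0$,
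$$
2\log M_f=d\log2\pi-2V-\log\det\nabla^2V+Q,\qquad Q=\nabla V^T(\nabla^2V)^{-1}\nabla V. \tag{1}
$$

Our goal is to find all densities that are locally Gaussian at every point, and to describe the fit for all other densities.

## 3 Limitations of Existing Analyses

The closed-form analyses of local Gaussian estimation (W. Gao, Oh and Viswanath, 2016; Strähl et al., 2018) follow Loader (1996) in fitting the exponential of an arbitrary quadratic. That family has a free amplitude. It matches the kernel-weighted mass, mean and covariance of every density, so the fit of a product is the product of the fits. The question of Section 2 does not arise for it.

For the normalized family of Definition 1, the bias is known to be of second order in the bandwidth (Hjort and Jones, 1996; Otneim et al., 2013). Such expansions are local, and they do not tell us when the leading term can vanish everywhere.

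In one dimension the question is easy, because (1) gives
$$
(\log M_f)'=-\tfrac12V'''\big(1/V''+(V'/V'')^2\big).
$$
A finite constant $M_f$ then forces $V'''=0$. Theorem 2 below shows that this implication is false in every higher dimension.

## 4 Structure of the Local Gaussian Fit

Fix $x$ and $H$, and express all densities and parameters in the variable $s=H^{-1/2}(t-x)$. The kernel becomes a multiple of $k(s)=e^{-|s|^2/2}$.

Let $w$, $m$, $S$ be the mass, mean and covariance of $kf$. Let $\tau w$, $\nu$, $C$ be those of $k\,\mathcal N(\cdot\,;\mu,\Sigma)$. Then
$$
C=\Sigma(I+\Sigma)^{-1},\qquad \nu=(I-C)\mu,
$$
and $(\nu,C)$ ranges over $\mathbb R^d\times\{0\prec C\prec I\}$.

**Lemma 1.** *Let $f$ be any probability density.*

*(a) Fits exist, and they are the minimizers of*
$$
J=\mathrm{KL}\big(\mathcal N(m,S)\,\|\,\mathcal N(\nu,C)\big)+\tau-1-\log\tau .
$$

*(b) Every fit satisfies*
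$$
m=(I-\tau C)\mu,\qquad S-C=(1-\tau)\,C\big[(I-C)^{-1}+\tau\mu\mu^T\big]C. \tag{2}
$$

*(c) A fit has $\tau=1$ if and only if $f_H$ is locally Gaussian at $x$. In that case $(\nu,C)=(m,S)$.*

The normalized and free-amplitude fits therefore coincide exactly at the points where $f_H$ is locally Gaussian.

## 5 Locally Gaussian Densities and Local Dependence

Our main theorem answers the question of Section 2.

**Theorem 1 (Osculating mass inequality).** *Every smooth positive probability density $f$ on $\mathbb R^d$ satisfies*
$$
\sup_xM_f(x)\ge1,
$$
*with equality if and only if $f$ is Gaussian. In particular, $f$ is locally Gaussian at every point if and only if it is Gaussian.*

The next theorem shows that the rigidity depends on the constant being exactly one.

**Theorem 2 (Constant osculating mass).** *Let $d\ge2$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose square is smooth, with positive definite Hessian, away from the origin. There is a smooth positive probability density $f$ such that $M_f$ is a finite constant and*
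$$
-\log f(x)\sim\tfrac12\|x\|^2\qquad\text{as }|x|\to\infty .
$$
*If the norm does not come from an inner product, the constant exceeds one.*

Dividing $f$ by this constant gives a function that is locally Gaussian everywhere and has mass less than one. The theorem also shows that the reverse inequality $\inf M_f\le1$ fails for $d\ge2$.

We now turn to the estimator. If $f$ is Gaussian, its only fit is $f$ itself. Every other density behaves differently almost everywhere, with no regularity assumed.

**Theorem 3 (Fixed bandwidth).** *Let $f$ be a non-Gaussian probability density, and let $H\succ0$.*

*(a) At Lebesgue-almost every point, every fit has $\tau\ne1$.*

*(b) Suppose that $f(x,y)=f_X(x)f_Y(y)$, with $x$ and $y$ of any dimensions, and that $H$ is block diagonal. Then at almost every point, every fit has a nonzero cross-covariance block $\Sigma_{XY}$.*

In part (b) the fitted Gaussian has positive mutual information, although the true mutual information is zero. The last theorem identifies what remains as the bandwidth shrinks.

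**Theorem 4 (Small bandwidth).** *Let $f$ be a probability density that is smooth and positive near $x$, with jet $(f(x),g,A_0)$. For each $h>0$, choose a fit $(\mu_h,\Sigma_h)$ with $H=h^2I$. Then $\Sigma_h^{-1}$ stays bounded as $h\to0$, and each of its limit points $A$ is a nearest point to $A_0$ in*
$$
\Gamma=\{A:\mathfrak m(f(x),g,A)=1\}.
$$
*Each limit point satisfies*
$$
A-A_0=\lambda\,(A^{-1}+A^{-1}gg^TA^{-1}), \tag{3}
$$
*where $\lambda$ has the sign of $M_f(x)-1$. Moreover,*
$$
\log\hat f(x)-\log f(x)=\tfrac12h^2\operatorname{tr}(\Sigma_h^{-1}-A_0)+o(h^2). \tag{4}
$$

By (3), the matrix $A-A_0$ is either definite or zero. Hence the bias (4) is $o(h^2)$ exactly where $f$ is locally Gaussian. By Theorem 1, every smooth positive non-Gaussian density is overestimated at order $h^2$ on the nonempty open set $\{M_f>1\}$. For the non-Gaussian densities of Theorem 2, this set is all of $\mathbb R^d$.

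For a product density, $A_0$ is block diagonal. If $M_f\ne1$ at the point and both blocks of $g$ are nonzero, then (3) has no block diagonal solution. At such points the spurious dependence of Theorem 3 persists as $h\to0$.

## 6 Proofs of the Theorems

We first state the classical results that we use. Let $\kappa_d$ be the volume of the unit ball. For a convex body with $C^2$ boundary of positive curvature, let $u(n)$, $n\in S^{d-1}$, be its support function. Let $R(n)$ be the reciprocal of the Gauss curvature at the boundary point with normal $n$. Write the volume as $\kappa_d\rho^d$.

**Theorem 5 (see Schneider, 2014).** *As a function of $u\in C^2(S^{d-1})$, the volume is a polynomial with differential $\phi\mapsto\int\phi R\,dn$. The radius $\rho$ is a concave function of $u$ (Brunn–Minkowski inequality). Also,*
$$
\int R^{d/(d+1)}\,dn\le d\kappa_d\,\rho^{d(d-1)/(d+1)}
$$
*(affine isoperimetric inequality).*

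For $d=1$ these statements hold with counting measure on $S^0$ and $R=1$.

**Theorem 6 (Safonov, 1989).** *Let $\{L_P\}$ be a uniformly elliptic family of linear second-order operators on a closed ball $B$. Assume that their coefficients are uniformly bounded in $C^1(B)$ and that their zero-order coefficients are nonpositive. Let $\{c_P\}$ be a bounded family of constants. Then there are $\alpha\in(0,1)$ and $C_0$ such that, for $q\in C^\alpha(B)$ and $\psi\in C^{2,\alpha}(B)$, the problem*
$$
\inf_P(L_Pw-c_P)=q,\qquad w=\psi\ \text{ on }\partial B
$$
*has a unique solution in $C^{2,\alpha}(B)$. It satisfies $\|w\|_{2,\alpha}\le C_0(1+\|q\|_\alpha+\|\psi\|_{2,\alpha})$.*

We also use the Leray–Schauder degree (Deimling, 1985). It is invariant under compact homotopies with no boundary fixed points. A fixed point of a compact map $T$ has index $\pm1$ if $T$ is differentiable there and $I-T'$ is injective.

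Notation introduced within a proof is local to that proof.

### 6.1 Proof of Theorem 1

A Gaussian has $M_f\equiv1$. For the rest, we may assume that $\sup M_f<\infty$, so that $\nabla^2V\succ0$ everywhere. The convex sets $K_t=\{V\le t\}$ have finite volume and are therefore bounded. After a translation, $V$ has its unique minimum $t_0$ at the origin. For $t>t_0$, the body $K_t$ is smooth and positively curved.

**Step 1: level-set coordinates.** Let $u(t,n)$, $R(t,n)$ and $\rho(t)$ be the quantities of Theorem 5 for $K_t$, and let $v=\kappa_d\rho^d$. Let $x(t,n)$ be the point where $V=t$ and $\nabla V=\gamma n$ with $\gamma>0$. It is smooth in $(t,n)$ by the implicit function theorem.

Differentiating these two equations in $t$ gives $u_t=n\cdot x_t=1/\gamma$ and $x_t=\gamma_t(\nabla^2V)^{-1}n$. Since $n^T(\nabla^2V)^{-1}n=Q/\gamma^2$, we obtain
$$
u_{tt}=-u_t/Q. \tag{5}
$$
The restriction of $\nabla^2V$ to $n^\perp$ has determinant $\det\nabla^2V\cdot Q/\gamma^2$. Dividing by $\gamma^{d-1}$ gives the Gauss curvature $1/R$. Thus (1) becomes
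$$
2\log M_f=d\log2\pi-2t+Q+\log Q+\log P,\qquad P=u_t^{d+1}R. \tag{6}
$$

**Step 2: replacing level sets by balls.** We have $v'=\int u_tR\,dn$. Let $\mathbb E_t$ denote the average over $S^{d-1}$ with density $u_tR/v'$.

By the concavity in Theorem 5, the second-differential term in the chain rule for $\rho''$ is nonpositive. Together with (5), this gives
$$
\frac{\rho''}{\rho'}\le\frac{\int u_{tt}R\,dn}{\int u_tR\,dn}=-\mathbb E_t[1/Q]<0 .
$$
Put $\bar Q=-\rho'/\rho''$ and $\bar P=(\rho')^{d+1}\rho^{d-1}$. The last display and the affine isoperimetric inequality give
$$
\mathbb E_t[1/Q]\le1/\bar Q,\qquad
\mathbb E_t\big[P^{-1/(d+1)}\big]=\frac1{v'}\int R^{d/(d+1)}dn\le\bar P^{-1/(d+1)}. \tag{7}
$$

Now $Q+\log Q$ is a strictly convex, strictly decreasing function of $1/Q$. The same is true of $\log P$ as a function of $P^{-1/(d+1)}$. Define $\bar M(t)$ by substituting $\bar Q$ and $\bar P$ into (6). Jensen's inequality and (7) yield
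$$
\log\bar M(t)\le\mathbb E_t\log M_f\le\log\sup M_f. \tag{8}
$$

**Step 3: a linear lower bound for $\bar M$.** Put $z=\rho/\rho'$, so that $dz/dt=1+z/\bar Q>1$. As $t\downarrow t_0$, we have $\rho\to0$, while $\rho'$ stays bounded away from zero by concavity. So $z$ increases from $0$ to $\infty$, and we use it as the independent variable. From now on, primes denote $d/dz$. Define
$$
\eta=\frac{\bar Q-z}{\bar Q+z}\in(-1,1),\qquad m=(2\pi/z)^{d/2}\rho^de^{-t+z/2}.
$$
Then $t'=(1+\eta)/2$, and direct substitution gives
$$
m'=\frac{d-z}{2z}\,\eta m,\qquad
\bar M=m\sqrt{\frac{1+\eta}{1-\eta}}\;\exp\Big(\frac{z\eta}{1-\eta}\Big). \tag{9}
$$
The square root is at least $1+\eta$, strictly so unless $\eta=0$. The exponential is at least $e^{z\eta}\ge1+z\eta$. Therefore
$$
\bar M\ge m\big(1+(1+z)\eta\big),\quad\text{with equality only if }\eta=0. \tag{10}
$$

**Step 4: integration.** Let $\chi$ be the $\chi^2_d$ density, so that $(z\chi)'=\frac12(d-z)\chi$. The definition of $m$ gives $z\chi m=\frac d2e^{-t}v$. This tends to zero at both ends of $(0,\infty)$, because $v\to0$ as $t\downarrow t_0$ and $\rho$ grows at most linearly in $t$. Since $dv/dt=d\cdot v/z$,
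$$
1=\int f=\int_{t_0}^\infty e^{-t}\frac{dv}{dt}\,dt=\int_0^\infty\chi m(1+\eta)\,dz. \tag{11}
$$
Define
$$
\begin{aligned}
U(z)&=\frac1{1+z}\int_0^\infty e^{-s/2}\Big(1+\frac s{1+z}\Big)^{(d-1)/2}ds\\
&=e^{z/2}(1+z)^{-(d+1)/2}\int_z^\infty e^{-s/2}(1+s)^{(d-1)/2}ds .
\end{aligned}
$$
The first formula shows that $U$ is bounded and that $U'<0$. The second gives $(1+z)U'=\frac12(z-d)U-1$. Put $\omega=-\chi U'>0$. By (9),
$$
\begin{aligned}
(z\chi mU)'&=\chi m\big[\tfrac12(d-z)(1+\eta)U+zU'\big]\\
&=-\chi m(1+\eta)+\omega m\big(1+(1+z)\eta\big).
\end{aligned}
$$
The same identity holds with $m\equiv1$ and $\eta\equiv0$, and integrating that case shows that $\int\omega=1$. Integrating the general case, and using (11), (10) and (8), we find
$$
1=\int_0^\infty\omega m\big(1+(1+z)\eta\big)\,dz\le\int_0^\infty\omega\bar M\,dz\le\sup M_f .
$$

**Step 5: equality.** Suppose that $\sup M_f=1$. By continuity, equality holds in (8) and (10) for every $z$. From (10) we get $\eta\equiv0$, so $\bar Q=z=2(t-t_0)$. Equality in Jensen's inequality and in (7) then gives $Q=2(t-t_0)$ on the whole level set.

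By (5), $u_t$ is proportional to $(t-t_0)^{-1/2}$ for each $n$. Since $u\to0$ as $t\downarrow t_0$, it follows that $K_t=\sqrt{t-t_0}\,K_{t_0+1}$. Thus $V-t_0$ is homogeneous of degree two. Being $C^2$ at the origin, it equals $\frac12x^T\nabla^2V(0)x$, and $f$ is Gaussian. ∎

### 6.2 Proof of Theorem 2

We construct the Legendre transform $W$ of $V$. At $p=\nabla V(x)$ we have $V=p\cdot\nabla W-W$ and $Q=p^T\nabla^2W\,p$. By (1), the osculating mass of $e^{-V}$ is identically $(2\pi)^{d/2}$ if
$$
\log\det\nabla^2W+\mathcal DW=0, \tag{12}
$$
where
$$
\mathcal D=\sum_{i,j}p_ip_j\partial_{ij}-2p\cdot\nabla+2=(p\cdot\nabla-1)(p\cdot\nabla-2).
$$
Let $W_1$ be the Legendre transform of $\frac12\|x\|^2$. For $\sigma\in[0,1]$, put $W_\sigma=\frac{1-\sigma}2|p|^2+\sigma W_1$. Choose $0<a\le1\le b$ such that $aI\preceq\nabla^2W_\sigma\preceq bI$ away from the origin, for all $\sigma$.

**Step 1: compactification.** Identify $\mathbb R^d$ with the interior of the closed unit ball $B$ through $p=y/(1-|y|^2)$. Put $r=|p|$. Near $\partial B$, the variables $s=1/r$ and $\theta=p/r$ are smooth coordinates. Write
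$$
W=(1+r^2)w=r^2\tilde w,\qquad \tilde w=(1+s^2)w,\qquad w\in C^2(B).
$$

Each vector field $r\partial_i$ equals $-\theta_is\partial_s$ plus a vector field on the sphere. Hence $w\mapsto\nabla^2W$ is a differential operator with smooth coefficients on $B$. On $\partial B$, its value is the Hessian of the degree-two homogeneous extension of $w|_{\partial B}$. Moreover,
$$
\mathcal DW=r^2(r\partial_r+1)(r\partial_r)\tilde w=\partial_s^2\tilde w .
$$
For $P$ in a compact set of positive definite matrices, the operators
$$
L_Pw=\operatorname{tr}(P\nabla^2W)+\mathcal DW
$$
are therefore uniformly elliptic on all of $B$, with smooth coefficients. At the boundary, the first term controls the tangential directions and the second controls the normal direction. We solve (12) with boundary values $w=W_\sigma(\theta)$.

**Step 2: a priori bounds.** Let $w\in C^{2,\alpha}(B)$ be an even solution with $\nabla^2W\succ0$ on $B$. By elliptic regularity, $W$ is smooth on $\mathbb R^d$. It is uniformly convex, so its Legendre transform $V$ is also smooth on $\mathbb R^d$.

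Differentiating (12) twice in a unit direction $e$ gives
$$
\operatorname{tr}\big[\big((\nabla^2W)^{-1}+pp^T\big)\nabla^2W_{ee}\big]+2p\cdot\nabla W_{ee}\ge0 .
$$
For the corresponding inequality for $V$, put $\Sigma=(\nabla^2V)^{-1}$, $\xi=\Sigma\nabla V$ and $Z=\nabla^2V_e$. Differentiating (1) gives $\operatorname{tr}[(\Sigma+\xi\xi^T)Z]=0$. Since $\partial_e\Sigma=-\Sigma Z\Sigma$ and $\partial_e\xi=e-\Sigma Z\xi$, a second differentiation gives
$$
\operatorname{tr}\big[(\Sigma+\xi\xi^T)\nabla^2V_{ee}\big]+2\xi\cdot\nabla V_{ee}
=\operatorname{tr}(\Sigma Z\Sigma Z)+2\xi^TZ\Sigma Z\xi\ge0 .
$$

By Step 1, $\limsup W_{ee}\le b$ and $\limsup V_{ee}\le1/a$ at infinity. The maximum principle on large balls now yields
$$
aI\preceq\nabla^2W\preceq bI. \tag{13}
$$
Evenness gives $\nabla W(0)=0$, and (12) gives $2W(0)=-\log\det\nabla^2W(0)$. Thus $\sup|w|$ is bounded in terms of $a$, $b$ and $d$. For $\sigma=0$ the same argument applies with $a=b=1$, and it forces $W=\frac12|p|^2$.

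**Step 3: homotopy.** Define
$$
F(w)=\min\big\{L_Pw-\log\det P-d:\ (2b)^{-1}I\preceq P\preceq2a^{-1}I\big\}.
$$
This equals the left side of (12) whenever $\frac a2I\preceq\nabla^2W\preceq2bI$. Choose $\Lambda>0$ larger than all zero-order coefficients of these operators $L_P$. For even $\bar w\in C^2(B)$, let $T_\sigma\bar w$ be the solution of
$$
F(w)-\Lambda w=-\Lambda\bar w,\qquad w=W_\sigma\ \text{ on }\partial B .
$$
By the estimate and the uniqueness in Theorem 6, $T_\sigma$ is a continuous compact homotopy on the even functions in $C^2(B)$. By interpolation, its fixed points satisfy $\|w\|_{2,\alpha}\le C_1(1+\sup|w|)$.

Consider the bounded open set
$$
\mathcal O=\{w\text{ even}:\ \|w\|_{C^2}<C_2,\ \ \tfrac a2I\prec\nabla^2W\prec2bI\text{ on }B\}.
$$
A fixed point in $\overline{\mathcal O}$ solves (12). By Step 2 it lies in $\mathcal O$, provided $C_2$ is large. Hence $\deg(I-T_\sigma,\mathcal O,0)$ does not depend on $\sigma$.

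**Step 4: the degree is nonzero.** At $\sigma=0$, the only fixed point in $\mathcal O$ corresponds to $W=\frac12|p|^2$. Near this point, $F:C^{2,\alpha}\to C^\alpha$ is smooth, and its derivative at the point is $L_I$. By the implicit function theorem, $T_0$ is differentiable there, with derivative $-\Lambda(L_I-\Lambda)^{-1}$ under zero boundary values. It remains to show that an even solution of $L_Iw=0$ vanishing on $\partial B$ is zero.

For such a solution, $\phi=(1+r^2)w$ satisfies $\Delta\phi+\mathcal D\phi=0$ and $\phi=o(r^2)$ at infinity. Let $r^2\beta(r)$ be its coefficient on a spherical harmonic of even degree $\ell$. Then
$$
(r^2+r^4)\beta''+\big((d+3)r+2r^3\big)\beta'-(\ell-2)(\ell+d)\beta=0,\qquad\beta(\infty)=0 .
$$
The exponents at the origin are $\ell-2$ and $-\ell-d$, with a logarithmic second solution when $d=2$ and $\ell=0$. Since $d\ge2$, boundedness of $r^2\beta$ leaves only the solution that behaves like $r^{\ell-2}$.

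For $\ell=0$ this solution is a multiple of $1-d/r^2$, and for $\ell=2$ it is a constant. In both cases $\beta(\infty)=0$ forces $\beta=0$. For $\ell\ge4$, the function $\beta$ vanishes at both ends, and the maximum principle gives $\beta=0$. Thus $\phi=0$, and the degree is $\pm1$.

We obtain a solution at $\sigma=1$. It satisfies $W\sim W_1$ at infinity, so $V\sim\frac12\|x\|^2$. The density $f=e^{-V}/\int e^{-V}$ has constant osculating mass. If the norm does not come from an inner product, then $f$ is not Gaussian, and the constant exceeds one by Theorem 1. ∎

### 6.3 Proof of Lemma 1

The change of variable multiplies $\mathcal L$ by a positive constant and adds a constant. So we may take $x=0$ and $H=I$. Since $k\,\mathcal N(\cdot\,;\mu,\Sigma)=\tau w\,\mathcal N(\cdot\,;\nu,C)$, substitution gives
$$
(2\pi)^{d/2}\mathcal L=-wJ+\text{const}.
$$

Next, $f_I(y)=(2\pi)^{-d/2}e^{-|y|^2/2}\int e^{y\cdot s}k(s)f(s)\,ds$. Hence
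$$
\text{the jet of }f_I\text{ at }0\text{ is }\big((2\pi)^{-d/2}w,\,-m,\,I-S\big). \tag{14}
$$
Put $2\Psi(\nu,C)=\nu^T(I-C)^{-1}\nu-\log\det(I-C)$ for $C\prec I$, and $\Psi=\infty$ otherwise. Apply (14) both to $f$ and to $\mathcal N(\cdot\,;\mu,\Sigma)$, whose smoothing has osculating mass one. This gives
$$
M_{f_I}(0)=we^{\Psi(m,S)},\qquad1=\tau we^{\Psi(\nu,C)}. \tag{15}
$$

We have $S\succ0$, so the sublevel sets of the Kullback–Leibler term are compact in $\mathbb R^d\times\{C\succ0\}$. If $\det(I-C)\to0$, then $\tau\to0$ and $J\to\infty$. So $J$ attains its minimum, which proves (a).

By (15), a minimizer satisfies $\nabla\mathrm{KL}+(1-\tau)\nabla\Psi=0$. The $\nu$-component is $m-\nu=(1-\tau)C\mu$. Using this, the $C$-component is
$$
C^{-1}-C^{-1}SC^{-1}-(1-\tau)^2\mu\mu^T+(1-\tau)\big[\mu\mu^T+(I-C)^{-1}\big]=0 .
$$
These two equations rearrange to (2).

If $\tau=1$, then (2) gives $(\nu,C)=(m,S)$, and (15) gives $M_{f_I}(0)=1$. Conversely, if $M_{f_I}(0)=1$, then $(m,S)$ is admissible and has $J=0$. Every fit then has $J=0$, and so $\tau=1$. ∎

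### 6.4 Proof of Theorem 3

The density $f_H$ is positive and real analytic. It is not Gaussian, since otherwise division of characteristic functions would show that $f$ is Gaussian.

The function $M=M_{f_H}$ is analytic on the open set $\{M<\infty\}$. Suppose that $M\equiv1$ on a component of this set. By continuity, $M=1$ on the closure of the component. The component is then closed as well as open, so it is $\mathbb R^d$. This contradicts Theorem 1.

Thus $M-1$ is a nonzero analytic function on each component, and $\{M=1\}$ has measure zero. Lemma 1(c) now gives (a).

For (b), the change of variable in Section 4 preserves the blocks, and $S$ is block diagonal. By (14), the blocks $m_X$ and $m_Y$ vanish only at critical points of the smoothed marginals. These marginals are nonconstant analytic functions. So at almost every point we have $m_X\ne0$, $m_Y\ne0$, and $\tau\ne1$ for every fit.

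Suppose that a fit at such a point has $\Sigma_{XY}=0$. Then $C$ is block diagonal, and the off-diagonal block of the second equation in (2) reads
$$
\tau(1-\tau)\,(C_X\mu_X)(C_Y\mu_Y)^T=0 .
$$
Hence $\mu_X=0$ or $\mu_Y=0$. The first equation in (2) then gives $m_X=0$ or $m_Y=0$, a contradiction. ∎

### 6.5 Proof of Theorem 4

Let $(a_h,g_h,A_{0,h})$ be the jet of $f_H$ at $x$. It converges to $(f(x),g,A_0)$, because the mass of $f$ outside a neighborhood of $x$ contributes exponentially little.

For a candidate $\mathcal N(\mu,\Sigma)$, write the jet of its smoothing at $x$ as $(\tau a_h,\gamma,A)$, so that $A=(\Sigma+h^2I)^{-1}$. Candidates correspond exactly to the triples satisfying
$$
0\prec A\prec h^{-2}I,\qquad\mathfrak m(\tau a_h,\gamma,A)=1. \tag{16}
$$
By (14), we have $m=-hg_h$, $S=I-h^2A_{0,h}$, $\nu=-h\gamma$ and $C=I-h^2A$.

Since $S\to I$, any sequence of candidates with $J\to0$ has $C\to I$. Whenever $C\to I$, the formula for the divergence between Gaussians gives
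$$
\mathrm{KL}=(1+o(1))\Big(\tfrac12h^2|\gamma-g_h|^2+\tfrac14h^4\|A-A_{0,h}\|^2\Big). \tag{17}
$$

The set $\Gamma$ is closed and nonempty. Let $A_*$ be a nearest point to $A_0$, at distance $\delta$. By the continuity and strict monotonicity of $\mathfrak m$, there are scalars $c_h\to1$ such that $(\tau,\gamma,A)=(1,g_h,c_hA_*)$ satisfies (16) for small $h$. Therefore
$$
\min J\le\tfrac14h^4(\delta^2+o(1)).
$$
By (17), the fits satisfy $\tau\to1$, $\gamma\to g$ and $\limsup\|A-A_0\|\le\delta$. By (16), every limit point of $A$ lies in $\Gamma$, and so it is a nearest point. In particular, $A$ stays in a compact set of positive definite matrices, and $\Sigma_h^{-1}=A+o(1)$.

In the variable of Section 4, the fitted mean is $(I-C)^{-1}\nu=-h^{-1}A^{-1}\gamma$. The second equation in (2) becomes
$$
A-A_{0,h}=\frac{1-\tau}{h^4}\,C\big[A^{-1}+\tau A^{-1}\gamma\gamma^TA^{-1}\big]C .
$$
Thus $1-\tau=O(h^4)$, and (3) follows along convergent subsequences. The matrix multiplying $\lambda$ in (3) is positive definite. Since $\mathfrak m(f(x),g,A)=1$ in the limit, the monotonicity of $\mathfrak m$ shows that $\lambda$ has the sign of $M_f(x)-1$.

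Finally, Taylor expansion of the two convolutions gives
$$
\begin{aligned}
\log a_h&=\log f(x)+\tfrac12h^2\big(|g|^2-\operatorname{tr}A_0\big)+o(h^2),\\
\log(\tau a_h)&=\log\hat f(x)+\tfrac12h^2\big(|g|^2-\operatorname{tr}\Sigma_h^{-1}\big)+o(h^2).
\end{aligned}
$$
The second expansion is valid because the fitted parameters stay in a compact set and $\gamma\to g$. Subtracting, and using $\log\tau=O(h^4)$, proves (4). ∎

## 7 An Example

Let $X$ and $Y$ be independent standard exponential variables. At a point with $x,y>0$, we have $g=(1,1)$ and $A_0=0$. The closed convex set $\{A:\mathfrak m(f(x,y),g,A)\le1\}$ does not contain $0$. Its nearest point to $0$ is unique and lies in $\Gamma$, so $\Sigma_h^{-1}$ converges to that point.

By symmetry, the limit has eigenvectors $(1,1)$ and $(1,-1)$. Call the eigenvalues $a$ and $b$. Equation (3) reads $a=\lambda(1/a+2/a^2)$ and $b=\lambda/b$. Together with the equation for $\Gamma$, this gives
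$$
b=a\sqrt{\frac a{a+2}},\qquad x+y=\log2\pi-\tfrac12\log(ab)+\frac1a .
$$
The limiting local correlation is $(b-a)/(b+a)$. Some values are as follows.

| $a$ | $2$ | $2/3$ | $1/4$ | $1/12$ |
|---|---|---|---|---|
| $x+y$ | $1.82$ | $4.09$ | $7.77$ | $17.13$ |
| Local correlation | $-0.17$ | $-1/3$ | $-1/2$ | $-2/3$ |

Although $X$ and $Y$ are independent, their limiting local correlation is negative at every point, and it tends to $-1$ as $x+y\to\infty$.

The summand of the mutual information estimator is also affected. By (4),
$$
\log\frac{\hat f(x,y)}{\hat f(x)\hat f(y)}=\tfrac12h^2\big(a+b-\alpha(x)-\alpha(y)\big)+o(h^2),
$$
where $\alpha(x)$ solves $2x=\log(2\pi/\alpha)+1/\alpha$. At the diagonal point with $a=2/3$, the bracket is approximately $-0.17$. For the free-amplitude fit, the left side is exactly zero at every bandwidth.

## 8 Related Work

**Local Likelihood and Information Estimators.** Local likelihood density estimation is due to Hjort and Jones (1996) and Loader (1996). The interpretation of the objective as a local Kullback–Leibler distance, which Lemma 1 makes explicit, comes from Hjort and Jones. S. Gao et al. (2015) applied the normalized Gaussian family to mutual information. W. Gao et al. (2016) and Strähl et al. (2018) analyzed the free-amplitude family. Theorem 3(a) shows that the two fitted functions differ at almost every point for every non-Gaussian density.

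**Local Gaussian Correlation.** Tjøstheim and Hufthammer (2013) introduced the fitted correlation as a measure of dependence. Otneim et al. (2013) studied the bias, and Berentsen et al. (2017) studied the population parameters for small bandwidths. These are the closest predecessors of Theorem 4. Deep and Deep (2026) carry a remainder term in the bias that vanishes where the density is locally Gaussian. We know of no earlier determination of the densities that are locally Gaussian everywhere, or of the product densities whose fit factorizes.

Much of this literature first transforms the marginals to normal scores (for example, Otneim and Tjøstheim, 2019). Two independent scalars then become jointly Gaussian, and the effect in Theorem 3(b) disappears. For the fit of Definition 1, the effect remains for independent vectors when either has a non-Gaussian copula.

**Affine Inequalities for Log-Concave Functions.** The closest inequality to Theorem 1 is the inverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012), which they also derived from affine isoperimetry. Caglar et al. (2016) settled its equality case, and Caglar et al. (2020) studied Monge–Ampère equations associated with such inequalities. In our notation, the inequality says
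$$
\mathbb E_f\log M_f\ge\tfrac12(\mathbb E_fQ-d).
$$
The right side can be negative: for $f\propto e^{-|x|^4}$ we have $\mathbb E_fQ=d/3$. So it does not yield Theorem 1. Comparison with a radial problem through level sets is a classical method for Monge–Ampère equations (Talenti, 1981). The use of the maximum principle for second derivatives in Section 6.2 is also standard.

## 9 Conclusion and Future Work

Among smooth positive probability densities, the local Gaussian model is correct at every point only for Gaussians. The reason is a sharp inequality between total mass and osculating mass. For other densities, normalizing the local model produces a second-order bias and creates local dependence between independent variables. Both effects disappear when the amplitude is left free.

Several questions remain. We have not shown that the density in Theorem 2 is unique up to translation, nor determined which constants occur in a given dimension. A quantitative form of Theorem 1 would bound the distance from a Gaussian in terms of $\sup M_f-1$. Finally, Theorem 3 uses the Gaussian kernel in an essential way, and we do not know whether it holds for compactly supported kernels.
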